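# THE KV SLOT LAW FROM THE ORIGINAL KEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many key value (KV) cache slots are needed to reproduce the attention outputs of $n$ known queries? Anonymous (2026) proved that a group of $k$ entries needs exactly $\min(k,n)$ slots under three hypotheses: a rank condition on the outputs and the group's contributions, linear independence of the queries, and realizability of a prescribed weight table by synthetic keys. We give a proof of a few lines that uses only the first hypothesis. That hypothesis bounds the rank of the weight table of every exact replacement. The original group is an exact replacement of itself, so when $n<k$ it already contains $n$ keys with an invertible table. Keeping these keys leaves one linear system for the values. The argument needs no convex geometry or key synthesis, and it holds for every positive attention kernel. The same matrix equation recovers the score-relaxed slot count and the whole-prefix construction, and gives a condition under which the whole-prefix count is minimal.

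## 1 INTRODUCTION

A transformer stores a key and a value for every past token in every KV head, so long contexts are expensive to keep. Compaction methods replace many entries by a few and fit those to reference queries (Zweiger et al., 2026; Wagner et al., 2026). Anonymous (2026), which we call the *source paper*, asks for the fewest slots that make such a fit exact.

Its main result is a slot law for grouped query attention (GQA; Ainslie et al., 2023). If $g$ query heads share a KV head, then $t$ decode positions supply $n=tg$ queries. Under rank and realizability hypotheses, a group of $k$ entries can be replaced by $\min(k,tg)$ slots and no fewer.

The source proof chooses values first and keys last. It selects a point on a ray for each query, encloses the points in a simplex, and converts their barycentric coordinates into attention weights. It then inverts the score function and solves for keys that produce those weights. This last step is the reason for assuming independent queries and key realizability.

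We choose keys first and take them from the cache. Once the keys are fixed, exactness is a linear condition on the values, so any $n$ keys with an invertible weight table will do. The lower bound, applied to the uncompressed group, shows that such keys are present. One rank inequality therefore gives both halves of the law.

- We prove the slot law, Theorem 5 of the source paper, with two of its three hypotheses removed (Theorem 3). The proof depends only on Section 3.1.
- We recover the source paper's other two counting theorems from the same equation (Theorems 2 and 4).
- We give a rank condition that determines the whole-prefix minimum, which the source paper leaves open (Theorem 5).

## 2 RELATED WORK

The problem, the ratio identity, and the rank hypothesis come from the source paper. So does the observation that the hypothesis makes the vectors $\bar D_r+\mu_r\bar O_r$ below independent. There it bounds the affine dimension of the replacement values. Our change is to bound the rank of the *weights* and then apply that bound to the original cache. We know of no earlier proof of the law other than the source paper's, and we use none of its results without proof.

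Fixing features and then solving for linear coefficients is a classical way to interpolate with neural networks (Sartori & Antsaklis, 1991; Huang et al., 2006). In KV compaction, Zweiger et al. (2026) and Wagner et al. (2026) keep a subset of the original keys, fit a multiplier for each, and refit the values by least squares. Our replacement is the square case of that value fit, with no multipliers. We show that the rank hypothesis guarantees a subset with zero residual and minimum size. Serret & Grigori (2026) also interpolate attention on selected keys, using separately fitted normalization weights.

Rank obstructions for attention are also known. Wang et al. (2023) construct $n$ examples that require $n$ prompt tokens. Usami et al. (2026) bound the size of a cache by appending a column of ones to its outputs and factoring through its values. Equation 3 is the version of that factorization in which part of the cache stays fixed. Gillis & Kumar (2015, Theorem 2) show that a matrix with a positive vector in its row space has a rank factorization with one nonnegative factor. Our proof of Theorem 2 uses this idea and proves the strictly positive, normalized form it needs.

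Table 1 compares the two proofs of the slot law.

**Table 1:** Ingredients of the slot law when $n<k$.

| Step | Source paper (Appendices B.2, B.6, B.7) | This paper |
|---|---|---|
| Lower bound | rays, convex hulls, affine independence | rank of a matrix product |
| Values | vertices of an expanded simplex | one linear solve |
| Positive weights | rescaled barycentric coordinates | inherited from the cache |
| Keys | inverse score function, then a linear solve | inherited from the cache |
| Further hypotheses | independent queries, realizable weights | none |

## 3 EXACT REPLACEMENT AS A LINEAR SYSTEM

### 3.1 Setting and matrix identity

Fix one KV head, $n\ge1$ protected queries $q_1,\dots,q_n\in\mathbb R^{d_k}$, and a group $S$ of $k\ge1$ cache entries. Entry $i$ has a key $\mathbf k_i$ and a value $v_i\in\mathbb R^{d_v}$, written as a row. Query $r$ sees $S$ together with a possibly empty set $E_r$ of other entries. Queries that see neither $S$ nor its replacement impose no constraint and are omitted.

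The unnormalized weights are $a_{ri}=\psi(q_r,\mathbf k_i)$, where $\psi$ is any positive function. Position information is treated as part of the queries and keys. Put

$$Z_r=\sum_{i\in S\cup E_r}a_{ri},\qquad p_{ri}=\frac{a_{ri}}{Z_r},\qquad O_r=\sum_{i\in S\cup E_r}p_{ri}v_i,\qquad D_r=\sum_{i\in S}p_{ri}(v_i-O_r).\tag{1}$$

Here $O_r$ is the attention output, and $D_r$ is the source paper's $\widetilde D_r$. Let $O$ and $D$ be the matrices with these rows, and write $\bar O_r=(O_r,1)$ and $\bar D_r=(D_r,0)$.

A *replacement* substitutes for $S$ a list of $m\ge1$ values $c_j$ with weights $y_{rj}>0$. It is *exact* if all $n$ outputs are unchanged. It is *physical* if there are keys $\mathbf k'_j$ with $y_{rj}=\psi(q_r,\mathbf k'_j)$ for all $r,j$. The *score-relaxed minimum* $m_{\rm rel}$ is the least size of an exact replacement, and $m_{\rm phys}$ is the least size of an exact physical one. Thus $m_{\rm rel}\le m_{\rm phys}\le k$.

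Let $C$ have rows $c_j$. The *table* of a replacement is the $n\times m$ matrix $P=(y_{rj}/Z_r)$, where $Z_r$ is always the original normalizer.

**Lemma 1 (Ratio identity in matrix form).** *A replacement is exact if and only if*

$$PC=D+\operatorname{diag}(P\mathbf 1)\,O.\tag{2}$$

*Proof.* A weighted mean equals $O_r$ exactly when the weighted deviations from $O_r$ sum to zero. They do so in the original cache, and the terms from $E_r$ do not change. Exactness therefore means $\sum_j y_{rj}(c_j-O_r)=\sum_{i\in S}a_{ri}(v_i-O_r)$ for every $r$. Divide by $Z_r$. □

Appending the column $\mu=P\mathbf 1>0$ to both sides of Equation 2 gives

$$P\,[\,C\ \ \mathbf 1\,]=B(\mu),\qquad\text{where row } r \text{ of } B(\mu) \text{ is } \bar D_r+\mu_r\bar O_r.\tag{3}$$

### 3.2 From rank to the score-relaxed count

With free weights, Equation 3 is the only obstruction. This gives Theorem 4 of the source paper. The slot law in Section 3.3 does not depend on it.

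**Theorem 2 (Score-relaxed count).**

$$m_{\rm rel}=\min_{\mu>0}\operatorname{rank}B(\mu)=1+\min_{\tau>0}\operatorname{affdim}\{O_r+\tau_rD_r:1\le r\le n\}\le d_v+1.$$

*Proof.* Row $r$ of $B(\mu)$ is $\mu_r\,(O_r+D_r/\mu_r,\ 1)$. Taking $\tau_r=1/\mu_r$ gives the second equality and the final bound. By Equation 3, an exact replacement has $m\ge\operatorname{rank}B(\mu)$.

Conversely, fix $\mu>0$ and let $m=\operatorname{rank}B(\mu)$. Extend the last column $\mu$ to a basis $\mu,u_1,\dots,u_{m-1}$ of the column space, and put $u_m=-\sum_{j<m}u_j$. For small $\varepsilon>0$, the $m$ vectors $\mu/m+\varepsilon u_j$ are positive, sum to $\mu$, and span that space. With these as the columns of $P$, Equation 2 has a solution $C$. □

### 3.3 The physical GQA law

**Theorem 3 (Slot law with original keys).** *Let $b=\min(k,n)$. Suppose that, for some $b$ of the queries, the $2b$ vectors $\bar O_r,\bar D_r$ are linearly independent. Then*

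$$m_{\rm rel}=m_{\rm phys}=\min(k,n),$$

*and the minimum is attained by keeping $b$ of the original keys and changing only their values. For GQA with $n=tg$, the count is $\min(k,tg)$.*

*Proof.* For every $\mu$, the hypothesis makes $b$ of the rows $\bar D_r+\mu_r\bar O_r$ of $B(\mu)$ independent. By Equation 3,

$$\operatorname{rank}P\ge b\quad\text{for the table } P \text{ of every exact replacement.}\tag{4}$$

In particular, every exact replacement has at least $b$ slots. If $k\le n$, the group $S$ itself attains this bound.

Let $n<k$. Since $S$ is an exact replacement of itself, Equation 4 shows that its table $(p_{ri})_{i\in S}$ has $n$ independent columns. Keep the corresponding $n$ keys. Their table $P$ is invertible, so the values

$$C=P^{-1}\bigl(D+\operatorname{diag}(P\mathbf 1)\,O\bigr)\tag{5}$$

satisfy Equation 2. This is an exact physical replacement with $n$ slots. □

The hypothesis of Theorem 3 is precisely the source paper's condition that $R_{\rm ray}$ have full column rank. For $n<k$, that paper also assumes that the query matrix $Q\in\mathbb R^{n\times d_k}$ has full row rank and that its prescribed weights are key realizable. Both assumptions are unnecessary. In particular, the law needs neither $n\le d_k$ nor a range condition for soft-capped scores. Appendix A.3 gives instances with $d_k=1$ and arbitrary $n$, so the extension is strict.

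## 4 WHOLE PREFIX REPLACEMENT

Now let $S$ be an entire prefix of $L$ entries, followed by a known trace of $T$ decode steps. Each KV head has $n=Tg$ protected queries, and $E_r$ consists of the appended entries visible to query $r$. Equation 5 applies to any invertible table, whatever the origin of its keys.

**Theorem 4 (Whole-prefix construction).** *Suppose that, in every layer and KV head, some $n=Tg$ keys have an invertible table. Then $Tg$ slots per head preserve all protected outputs. A head has such keys in each of the following cases:*

1. *The weights prescribed by the source paper's whole-prefix construction are key realizable.*
2. *$Q$ has full row rank and $\psi(q,\mathbf k)=f(q^\top\mathbf k)$ for a nonconstant positive function $f$.*

Case 1 contains Theorem 6 of the source paper. Case 2 covers both ordinary and soft-capped softmax with no realizability assumption. In each case the table is a row scaling of a matrix with at most two distinct eigenvalues, neither of them zero. Appendix A.1 gives the proof.

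The source paper shows that its rank hypothesis always fails for a whole prefix when $L>Tg$ and $g>1$ (its Proposition 10), and it leaves the minimum open. Our proof uses that hypothesis only to bound $\operatorname{rank}B(\mu)$ for positive $\mu$. A different condition gives the same bound. Let $W$ be the span of the vectors $(v_i,1)$ with $i\in\bigcup_rE_r$, so that $\dim W\le T$.

**Theorem 5 (Conditional whole-prefix minimum).** *If $\bar O_1,\dots,\bar O_n$ are linearly independent modulo $W$ in a given head, then $m_{\rm rel}=m_{\rm phys}=Tg$ in that head. The minimum is attained with original prefix keys.*

Modulo $W$, row $r$ of $B(\mu)$ is a positive multiple of $\bar O_r$, and the proof of Theorem 3 then applies. Appendix A.2 gives the details. Appendix A.3 shows that the condition can hold for every $T$, $g$, and $L>Tg$.

## 5 DISCUSSION

Under the rank hypothesis, synthetic keys cannot reduce the exact slot count. Per-slot biases and query-specific weights cannot reduce it either, since selecting keys and refitting values already attains the score-relaxed minimum.

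The results concern exact arithmetic. The selected table may be poorly conditioned, and the source paper's floating-point measurements do not transfer to Equation 5. Its whole-prefix construction also preserves the attention mass of the prefix. Its theorem does not assert this, and our construction generally does not provide it, so our values depend on the appended entries of the declared trace. Finally, Theorem 5 is a sufficient condition that we have not evaluated on model activations.

## 6 CONCLUSION

The slot law follows from one rank bound used twice. For an arbitrary replacement, the bound limits how few slots there can be. For the original group, it supplies the keys of an optimal replacement.

## A REMAINING PROOFS

### A.1 Proof of the whole-prefix construction

*Proof of Theorem 4.* In each head, take the given keys and define the values by Equation 5. Lemma 1 gives exactness. Every head has $Tg$ slots, so the heads stack into a dense cache.

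It remains to check the two cases. Dividing rows by $Z_r$ preserves invertibility, so it suffices to consider $Y=(y_{rj})$.

In case 1, the prescribed weights (source paper, Equation 15 and Appendix B.10) are

$$Y=\operatorname{diag}(z)\Bigl(\lambda^{-1}I+\frac{1-\lambda^{-1}}{n}\mathbf 1\mathbf 1^\top\Bigr),\qquad z_r=\sum_{i\in S}a_{ri}>0,\quad\lambda>1.$$

The second factor acts as $1$ on $\mathbf 1$ and as $\lambda^{-1}$ on $\mathbf 1^\perp$. Hence $Y$ is invertible.

In case 2, choose $\alpha,\beta$ with $f(\alpha)\ne f(\beta)$. Since $Q$ has full row rank, there are keys with $q_r^\top\mathbf k'_j=\alpha$ for $r=j$ and $q_r^\top\mathbf k'_j=\beta$ otherwise. Then

$$Y=\bigl(f(\alpha)-f(\beta)\bigr)I+f(\beta)\mathbf 1\mathbf 1^\top.$$

This acts as $f(\alpha)+(n-1)f(\beta)>0$ on $\mathbf 1$ and as $f(\alpha)-f(\beta)\ne0$ on $\mathbf 1^\perp$, so it is invertible. □

### A.2 Proof of the whole-prefix minimum

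*Proof of Theorem 5.* Put $\nu_r=\sum_{i\in E_r}p_{ri}\ge0$. The weighted deviations from $O_r$ sum to zero, so $D_r=-\sum_{i\in E_r}p_{ri}(v_i-O_r)$. Thus, as in Equation 25 of the source paper,

$$\bar D_r=\nu_r\bar O_r-\sum_{i\in E_r}p_{ri}\,(v_i,1).\tag{6}$$

For $\mu>0$, row $r$ of $B(\mu)$ is therefore congruent modulo $W$ to $(\mu_r+\nu_r)\bar O_r$, with $\mu_r+\nu_r>0$. By hypothesis these $n$ rows are independent.

By Equation 3, every exact replacement has a table of rank $n$, and hence at least $n$ slots. In particular, the table of the original prefix has $n$ independent columns. Keep those keys and use Equation 5. □

### A.3 Instances of the rank conditions

Take $d_k=1$, $\psi(q,\mathbf k)=e^{q\mathbf k}$, and $q_r=r$ for $1\le r\le n$. Let $S$ have keys $1,\dots,k$, where $k>n$. Give distinct standard basis vectors as values to the first $n$ entries of $S$ and to all entries outside $S$. Give the other entries of $S$ the value zero. Write

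$$O_r=s_r+w_r,\qquad s_r=\sum_{i\in S}p_{ri}v_i,\qquad w_r=\sum_{i\in E_r}p_{ri}v_i.$$

The matrix $(e^{ri}/Z_r)_{r,i\le n}$ is a row-scaled Vandermonde matrix with distinct nodes $e^r$. Hence $s_1,\dots,s_n$ are independent.

Projection onto the $n$ value coordinates used by $S$ annihilates $W$ and sends $\bar O_r$ to $s_r$. The hypothesis of Theorem 5 therefore holds for any sets $E_r$, including those of a causal trace with $T$ appended entries. In that case the example has $d_v=Tg+T$, regardless of the prefix length.

For Theorem 3, let every query see the same $n$ outside entries, with keys $1,\dots,n$. The $w_r$ are then independent by the same Vandermonde argument, and they use coordinates disjoint from those of the $s_r$. Equation 6 gives $D_r=\nu_rO_r-w_r$, so the span of the vectors $O_r,D_r$ contains every $w_r$ and every $s_r$. It has dimension $2n$, and the vectors $\bar O_r,\bar D_r$ are independent. Theorem 3 gives the minimum $n$. For $n\ge2$ the source theorem does not apply, because $Q$ has rank one.
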